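# Stopped clocks in series

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stopped clock model, a lost record of a stationary sequence is replaced by the most recent one that was kept. We ask what happens to the extremal index when the sequence passes through $k$ independent copies of this mechanism. The input is assumed to have short-range extremal dependence, and the failure pattern to be ergodic and not periodic, with bounded runs of failures. Let $\theta_k$ be the extremal index of the output, or its mean if it is random, which can occur only for patterns that are not weakly mixing. To first order, $\theta_k$ does not depend on the input. It never decays faster than $k^{-1/2}$, and we find the best constant. In the other direction, $\liminf k^{1/3}\theta_k=0$, and this cannot be improved. Nevertheless, $\theta_k\asymp k^{-a}$ is possible only for $a=1/2$. We characterize the patterns for which $\theta_k$ is regularly varying, and for these we obtain its exact asymptotics and the limiting tail dependence.

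**keywords:** extreme values; failures model; extremal index; coalescing random maps; regular variation; tail dependence coefficient.

## 1 Introduction

Let $\{X_n\}_{n\in\mathbb Z}$ be a stationary sequence, and let $\{U^{(j)}_n\}$, $j\ge1$, be independent copies of a stationary $\{0,1\}$-valued sequence $\{U_n\}$, called the *clock*. Put $Y^{(0)}_n=X_n$ and

$$
Y^{(j)}_n=\begin{cases}Y^{(j-1)}_n, & U^{(j)}_n=1,\\ Y^{(j)}_{n-1}, & U^{(j)}_n=0.\end{cases}\tag{1}
$$

The sequence $\{Y^{(1)}_n\}$ is the stopped clock model of Ferreira and Ferreira ([5] 2020). The sequence $\{Y^{(k)}_n\}$ is what arrives at the end of a line of $k$ relays, each of which repeats its last reading when it fails. We ask how fast the extremal index decreases with $k$, and how much the answer can depend on the clock.

The model has a random index form. Let $A_n=\min\{i\ge0:U_{n-i}=1\}$ be the age of the current reading, and let $N_j(n)=n-A^{(j)}_n$. Then

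$$Y^{(k)}_n=X_{\Phi_k(n)},\qquad \Phi_k=N_1\circ\dots\circ N_k .$$

The records that reach the end of the line form the stationary set $S_k=\Phi_k(\mathbb Z)$, which decreases with $k$. We write $\rho_k=P(0\in S_k)$.

The work on extremes with failures that we know of treats a single stage (Hall and Hüsler, [7] 2006; [5]). Compositions of independent monotone maps belong to the theory of coalescing walks, where a density of order $k^{-1/2}$ is classical (Arratia, [1] 1979; Bramson and Griffeath, [4] 1980). Roy, Saha and Sarkar ([17] 2016) obtain the exact constant and a Rayleigh limit law for maps generated by independent Bernoulli variables. Related questions arise in lines of loss stations (Momčilović and Squillante, [14] 2011). Convergence to coalescing Brownian motions is known for small localized maps (Norris and Turner, [15] 2015) and for piecewise constant maps that are $\phi$-mixing at a polynomial rate (Khanin and Li, [11] 2021). These works indicate what to expect from a rapidly mixing clock. Our contribution is to determine what holds without mixing.

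We work throughout under the following hypotheses.

**(H1)** $\{X_n\}$ has standard Fréchet margins and is independent of the clocks. For each $\tau>0$ and $u_n=n/\tau$, it satisfies condition $D(u_n)$ (Leadbetter, [13] 1974) with coefficients $\alpha_{n,l}$. There are positive integers $l_n=o(p_n)$ and $p_n=o(n)$ such that $n\alpha_{n,l_n}=o(p_n)$ and

$$\gamma(x):=\limsup_{n\to\infty}P\Big(\max_{x<j\le p_n}X_j>u_n\,\Big|\,X_0>u_n\Big)\to0,\qquad x\to\infty .$$

Given $X_0>u$, the indicators $\mathbf 1_{\{X_j>u\}}$, $j\ge1$, converge in finite-dimensional distributions, as $u\to\infty$, to those of a random set $C$.

**(H2)** $\{U_n\}$ is ergodic, and it is not periodic: $P(U_x\ne U_0)>0$ for all $x\ge1$.

**(H3)** $P(U_1=\dots=U_\kappa=0)=0$ for some $\kappa\ge2$. We put $b=\kappa-1$.

Hypothesis (H1) collects the usual conditions for finite clusters (Basrak and Segers, [2] 2009). It implies that $C$ is almost surely finite. Hypothesis (H3) is the bound on consecutive failures imposed in [5]. The clock will enter mainly through

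$$\sigma^2=\operatorname{Var}A_0,\qquad w(x)=\tfrac12E|A_x-A_0|,\qquad M(r)=\sum_{1\le x<r}\frac1{w(x)} .$$

The function $w$ is even, is positive for $x\neq0$, and satisfies $w(x+y)\le w(x)+w(y)$.

**Example 1.1.** Both of the following clocks satisfy (H2) and (H3).

(a) Take independent trials with success probability $p\in(0,1)$. Let $U_n=0$ when trial $n$ fails and one of the preceding $\kappa-1$ trials succeeds. This is the clock of Example 1.1 in [5].

(b) Let $\alpha$ be irrational and $0<q\le\|\alpha\|$, where $\|\cdot\|$ is the distance to the nearest integer. With $\xi$ uniform on $[0,1)$, let $U_n=0$ when $\xi+n\alpha\in[0,q)$ modulo 1. Here $\kappa=2$ and $w(x)=\min(\|x\alpha\|,q)$.

Section 2 introduces the Markov chain on which the proofs rest. In Section 3 we define $\theta_k$, which is the extremal index of $\{Y^{(k)}_n\}$ for weakly mixing clocks and the mean of a possibly random index in general. We show there that $\theta_k\sim\rho_k$. Section 4 proves that, under (H1)–(H3),

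$$\liminf_{k\to\infty}\sqrt{\pi\sigma^2k}\;\theta_k\ge1\qquad\text{and}\qquad\liminf_{k\to\infty}k^{1/3}\theta_k=0 .$$

It also shows that the second bound is optimal, and that $\theta_k\asymp k^{-a}$ forces $a=1/2$. In Section 5 we prove that $\theta_k$ is regularly varying exactly when $M(r)/r$ is slowly varying, and find its asymptotics in that case. In particular, every mixing clock attains the first bound. Section 6 treats tail dependence in the regularly varying case.

We write $a\wedge a'$ and $a\vee a'$ for the minimum and the maximum, and $\asymp$ for equality up to bounded positive factors. Standard facts on regular variation are taken from [3].

## 2 The gap chain

Apply $N_1,N_2,\dots$, in this order, to the points $0$ and $d\ge0$, and let $D_j$ be the distance between them after $j$ steps. This is a Markov chain, with law $P_d$, whose step from $x$ is distributed as $x+A_0-A_x$. It is a nonnegative martingale with jumps of size at most $b$, and it is absorbed at $0$. Let $Q$ be its transition operator and $T$ its absorption time. Since the maps are independent and identically distributed, $D_k$ has the law of $\Phi_k(d)-\Phi_k(0)$.

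Let $L_k$ be the number of $n$ with $\Phi_k(n)=\Phi_k(0)$, conditionally on $\Phi_k(0)<\Phi_k(1)$. It is the time for which a typical surviving record is displayed.

**Proposition 2.1.** *For $x\ge1$, $P_1(D_k=x)$ is the probability that $0$ and $x$ are consecutive points of $S_k$. Hence $\rho_k=P_1(T>k)$. For $d\ge1$ we have $P_d(T>k)=\rho_kE(L_k\wedge d)$ and*

$$\rho_k\ge\frac{P_d(T>k)}d\ge\frac d{E_dD_k^2}.\tag{2}$$

*In particular, $\rho_k\ge1/(4b\sqrt k)$ for $k\ge1$.*

*Proof.* By stationarity,

$$P_1(D_k=x)=\sum_sP\big(\Phi_k(0)=s,\ \Phi_k(1)=s+x\big)=\sum_sP\big(\Phi_k(-s)=0,\ \Phi_k(1-s)=x\big).$$

Since $\Phi_k$ is nondecreasing, the last events partition the event that $0$ and $x$ are consecutive in $S_k$. Next,

$$P_{d+1}(T>k)-P_d(T>k)=P\big(\Phi_k(-d)=\Phi_k(0)<\Phi_k(1)\big)=\rho_kP(L_k>d).$$

Summing gives the formula for $P_d(T>k)$ and the first inequality in (2). The second is the Cauchy–Schwarz inequality, as $E_dD_k=d$. For the last claim, use $E_dD_k^2\le d^2+kb^2$ with $d=\lceil b\sqrt k\rceil$. ∎

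For $x\ge1$ define

$$W_m(d,x)=E_d(D_m-x)^+-(d-x)^+,\qquad W=W_1,$$

so that $W_m=\sum_{j<m}Q^jW$. By the martingale property, $W_m(d,x)$ equals $E_d(x-D_m)^+$ for $x\le d$ and $E_d(D_m-x)^+$ for $x\ge d$. It is therefore nonnegative and unimodal in $x$, with maximum $\frac12E_d|D_m-d|$ at $x=d$. It vanishes for $|x-d|\ge mb$.

Write $\Delta F(x)=F(x+1)-2F(x)+F(x-1)$. Every function $F(y)$ on the nonnegative integers is an affine function plus $\sum_{x\ge1}\Delta F(x)(y-x)^+$. Therefore

$$Q^mF(d)-F(d)=\sum_{x\ge1}W_m(d,x)\Delta F(x).\tag{3}$$

We also have $W(x,x)=w(x)$ and

$$W(y,x)\le w(x)\wedge w(y).\tag{4}$$

The bound by $w(y)$ is unimodality. For the bound by $w(x)$, note that $N_1(y)-N_1(0)$ is nondecreasing in $y$. Hence $E_y(D_1-x)^+\le E_x(D_1-x)^+$ for $y\le x$, and $E_y(x-D_1)^+\le E_x(x-D_1)^+$ for $y\ge x$.

In the continuous flows of Harris ([8] 1984), the distance between two particles is a diffusion whose speed density is inversely proportional to the variogram. Our chain can jump over states and need not be reversible. Still, its Green function

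$$g(x)=\sum_{j\ge0}P_1(D_j=x),\qquad x\ge1,$$

stays within a constant of $1/w(x)$.

**Proposition 2.2.** *We have $\rho_k\to0$ and, for all $x\ge1$,*

$$\sum_{y\ge1}g(y)W(y,x)=1,\qquad 0\le\frac1{w(x)}-g(x)\le4M(b).$$

*Moreover, for $k,r\ge1$,*

$$\rho_k\ge\frac2r\ \Longrightarrow\ M(r)\ge\frac kr,\qquad\qquad\rho_k\le\frac1{2r}\ \Longrightarrow\ M(r)\le4b\sum_{j<k}\rho_j.\tag{5}$$

*Proof.* Put $g_k(y)=\sum_{j<k}P_1(D_j=y)$. Then

$$\sum_{y\ge1}g_k(y)W(y,x)=W_k(1,x)=1-E_1(D_k\wedge x)\in[1-x\rho_k,\,1].\tag{6}$$

The term $y=x$ gives $g(x)\le1/w(x)$. By Doob's inequality, the chain started at $1$ reaches $[r,\infty)$ with probability at most $1/r$. Hence

$$k\rho_k\le\sum_{j<k}\rho_j=E_1(T\wedge k)\le\frac kr+\sum_{1\le x<r}g(x)\le\frac kr+M(r).$$

This proves the first implication in (5) and shows that $\rho_k\to0$. Letting $k\to\infty$ in (6) now gives $gW=1$.

Using this identity, (4), and $w(y-x)\le2(w(x)\vee w(y))$, we get

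$$\frac1{w(x)}-g(x)=\sum_{y\ne x}\frac{g(y)W(y,x)}{w(x)}\le\sum_{\substack{y\ge1\\0<|y-x|<b}}\frac1{w(x)\vee w(y)}\le4M(b).$$

Finally, suppose that $\rho_k\le1/(2r)$ and $x<r$. Then (4) and (6) give $1/(2w(x))\le\sum_{|y-x|<b}g_k(y)$, with $y\ge1$. Sum over $x<r$ and use $\sum_{y\ge1}g_k(y)=\sum_{j<k}\rho_j$. ∎

## 3 The extremal index of $\{Y^{(k)}_n\}$

Independent copies of an ergodic clock need not be jointly ergodic. In Example 1.1(b), for instance, their relative phases never change. Let $\mathcal I_k$ be the shift-invariant $\sigma$-algebra of the first $k$ clocks. Take $C$ independent of the clocks and put

$$\Theta_k=P(0\in S_k,\ S_k\cap C=\emptyset\mid\mathcal I_k),\qquad\theta_k=E\Theta_k .$$

The first part of the next result follows the block argument of O'Brien ([16] 1987).

**Proposition 3.1.** *For all $k\ge1$ and $\tau>0$,*

$$\lim_{n\to\infty}P\Big(\max_{1\le i\le n}Y^{(k)}_i\le n/\tau\Big)=Ee^{-\tau\Theta_k}.$$

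*If the clock is weakly mixing, then $\Theta_k=\theta_k$ is the extremal index of $\{Y^{(k)}_n\}$. In all cases, $\theta_k/\rho_k\to1$.*

*Proof.* Condition on the clocks. The set $\Phi_k(\{1,\dots,n\})$ differs from $S_k\cap[1,n]$ by at most $2kb$ points, so we may take the maximum of $X$ over the latter set.

Split $[1,n]$ into blocks $I$ of length $p_n$, the last one possibly shorter. Removing $l_n$ points from each block, applying $D(u_n)$ and restoring the points gives

$$P\Big(\max_{s\in S_k\cap[1,n]}X_s\le u_n\Big)=\exp\Big\{-\sum_IP\Big(\max_{s\in S_k\cap I}X_s>u_n\Big)\Big\}+o(1).$$

Decompose each term according to the last exceedance in $S_k\cap I$. For fixed $x$, the sum then differs by at most $\tau\gamma(x)+o(1)$ from

$$\sum_{s\in S_k\cap[1,n]}P\big(X_s>u_n,\ X_t\le u_n\text{ for all }t\in S_k\cap(s,s+x]\big).$$

By (H1) and the ergodic theorem, this converges almost surely to $\tau P(0\in S_k,\ S_k\cap C\cap[1,x]=\emptyset\mid\mathcal I_k)$. Let $x\to\infty$ and integrate over the clocks. For a weakly mixing clock, $\mathcal I_k$ is trivial.

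For the last claim, let $\beta_k(x)=P(0\in S_k,\ S_k\cap[1,x]\ne\emptyset)$. This is nonincreasing in $k$, and it equals $P_1(0<D_k\le x)$ by Proposition 2.1. Its sum over $k$ is at most $M(x+1)$, so $\beta_k(x)\le M(x+1)/k=o(\rho_k)$. Since

$$0\le\rho_k-\theta_k\le\beta_k(x)+\rho_kP\big(C\not\subset[1,x]\big)$$

and $C$ is finite, the claim follows. ∎

For independent $X_n$ we have $C=\emptyset$, and so $\theta_1=P(U_0=1)$. Indeed, the maximum of $n$ outputs is then a maximum of about $nP(U_0=1)$ independent variables. Proposition 3.4 in the arXiv version of [5] states the value $P(U_1=U_2=1)$ instead. No formula from that paper is used here.

## 4 The fastest and the slowest decay

The total delay $B_m(n)=n-\Phi_m(n)$ is stationary in $n$. It is a sum of $m$ independent copies of $A_0$, so its variance is $m\sigma^2$. The relevant quantity is the part of this variance that is seen along a single sample path. Put

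$$v_m(d)=\tfrac12E_d(D_m-d)^2=\tfrac12E\big(B_m(d)-B_m(0)\big)^2,\qquad f_m=\frac{v_m}m,\qquad f_m^*=\sup_df_m(d).$$

Then $0\le f_m\le b^2$, and (3) gives $v_m(d)=\sum_xW_m(d,x)$.

**Proposition 4.1.** *The following limits exist and are equal:*

$$\sigma_*^2:=\lim_{m\to\infty}\frac1mE\operatorname{Var}\big(B_m(0)\mid\mathcal I_m\big)=\lim_{m\to\infty}f_m^* .$$

*We have $\sigma_*\le\sigma$, with equality if the clock is weakly mixing.*

*Proof.* The martingale property gives $v_{m+n}=v_m+Q^mv_n$. Hence $mf_m^*$ is subadditive, and $f_m^*$ has a limit $f^*$. By the mean ergodic theorem, the averages of $f_m$ over long intervals converge, uniformly in the position of the interval, to

$$\bar f_m=m^{-1}E\operatorname{Var}\big(B_m(0)\mid\mathcal I_m\big).$$

We must show that $f_m^*-\bar f_m\to0$. This is clear if $f^*=0$, so assume $f^*>0$.

By the triangle inequality in $L^2$,

$$\big|\sqrt{f_m(d+1)}-\sqrt{f_m(d)}\big|^2\le f_m(1)\le\frac{b^2}m\sum_{j<m}\rho_j\to0 .$$

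Thus $\delta_m=\sup_{|x-d|<b}|f_m(x)-f_m(d)|$ tends to zero.

Fix $m$ and put $\psi=f_m^*-f_m\ge0$. We estimate $W_n\psi$ in two ways. First, $W\psi\le b^2(\psi+\delta_m)$, and

$$\sum_{j<n}Q^jf_m=\frac1m\sum_{i<m}(v_{n+i}-v_i)\ge v_n-mb^2 .$$

Since $W_n=\sum_{j<n}Q^jW$, it follows that

$$W_n\psi(d)\le b^2\big[n(f_m^*-f_n(d)+\delta_m)+mb^2\big].$$

Second, for each $\varepsilon>0$ there is a constant $c$ such that $\sum_{x\in I}\psi(x)\ge(f_m^*-\bar f_m-\varepsilon)|I|-c$ for every interval $I$. The sets $\{x:W_n(d,x)>t\}$ are intervals, and they are empty for $t\ge b\sqrt n$. Integration over $t$ gives

$$W_n\psi(d)\ge(f_m^*-\bar f_m-\varepsilon)\,nf_n(d)-cb\sqrt n .$$

Choose $d=d_n$ with $f_n(d_n)\to f^*$. Divide both bounds by $n$, and let $n\to\infty$ and then $\varepsilon\to0$. We obtain

$$(f_m^*-\bar f_m)f^*\le b^2(f_m^*-f^*+\delta_m),$$

and the right side tends to zero with $m$. Finally, $\bar f_m\le\sigma^2$, with equality when $\mathcal I_m$ is trivial. ∎

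**Proposition 4.2.** *With the convention $1/0=\infty$,*

$$\liminf_{k\to\infty}\sqrt{\pi k}\;\theta_k\ge\frac1{\sigma_*}\ge\frac1\sigma .$$

*Proof.* Let $u(t,y)=\operatorname{erf}(y/(2\sqrt t))$. For $y\ge0$ we have $u_t=u_{yy}\le0$ and $u(t,y)\le\mathbf 1_{\{y>0\}}$. Fix $m$ and $\varepsilon>0$. Put $n=\lceil k/m\rceil$ and $t_j=\varepsilon k+(n-j)mf_m^*$.

For $t\ge\varepsilon k$, the derivatives $u_{tt}$, $u_{ty}$ and $u_{yyy}$ are $O(k^{-3/2})$. Taylor's formula therefore gives, uniformly in $y\ge0$ and $j<n$,

$$E_yu(t_{j+1},D_m)=u(t_j,y)+m\big(f_m(y)-f_m^*\big)u_{yy}(t_j,y)+O(k^{-3/2}).$$

The middle term is nonnegative. Iterating,

$$P_d(T>k)\ge E_du(t_n,D_{nm})\ge u(t_0,d)-O(k^{-1/2}).$$

Take $d=\lfloor c\sqrt k\rfloor$ in (2). Then

$$\liminf_{k\to\infty}\sqrt k\,\rho_k\ge\frac1c\operatorname{erf}\Big(\frac c{2\sqrt{f_m^*+\varepsilon}}\Big).$$

Let $c\to0$, then $\varepsilon\to0$ and $m\to\infty$, and apply Proposition 3.1. ∎

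By (5), slow decay requires $M$ to grow fast. This means that the clock has many near-periods, that is, lags $x$ at which $w(x)$ is small. The next result limits how good these can be. The propagation of a period in its proof is a familiar device (compare Fine and Wilf, [6] 1965). For $r\ge2$, put $\eta(r)=\min_{1\le x<r}w(x)$.

**Proposition 4.3.** *The following statements hold.*

(i) *If $s$ divides $r$, then $M(r)\le\dfrac rs\Big(\dfrac1{\eta(r)}+4M(s)\Big)$.*

(ii) $\sum_{j\ge1}2^j\eta(2^j)=\infty$.

*Proof.* (i) Cover $\{1,\dots,r-1\}$ by at most $r/s$ subintervals of at most $s$ points each. Let $x_0$ minimize $w$ on one of them. Every other point $x$ of that interval satisfies $w(x-x_0)\le2w(x)$. So the interval contributes at most $1/\eta(r)+2\sum_{0<|y|<s}1/w(y)$ to $M(r)$.

(ii) Suppose that the series converges. Choose $x_j<2^j$ with $w(x_j)=\eta(2^j)$, and let $I_j=[-2^{j+1},2^{j+1}]$. We have $P(A_n\ne A_{n+x_j})\le2w(x_j)$. By the Borel–Cantelli lemma, there is almost surely a $J$ such that $A$ has period $x_j$ on $I_j$ for every $j\ge J$.

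We claim that $A$ has period $x_J$ on every $I_j$ with $j\ge J$. Assume this for $I_j$, and let $n,n+x_J\in I_{j+1}$. Since $|I_j|\ge x_J+x_{j+1}$, a shift by a multiple of $x_{j+1}$ brings both points into $I_j$. This shift does not change their $A$-values, so $A_n=A_{n+x_J}$, which proves the claim.

Thus the clock is almost surely periodic. By ergodicity it has a nonrandom period, contrary to (H2). ∎

**Proposition 4.4.** $\ \liminf_{k\to\infty}k^{1/3}\theta_k=0$.

*Proof.* Otherwise $\rho_k\ge c_1k^{-1/3}$ for all $k\ge1$ and some $c_1>0$. Applying (5) with $k=\lfloor(c_1r/2)^3\rfloor$ for large $r$, we find $c>0$ such that $M(r)\ge cr^2$ for all $r\ge2$.

Put $t_i=8M(2^i)/(c\,2^i)$. Then $t_0=0$, and $t_i>2^i$ for $i\ge1$. Given $r=2^j$ with $j\ge1$, let $i$ be the least index with $t_i>r$, so that $1\le i\le j$.

For $s=2^{i-1}$, the inequality $t_{i-1}\le r$ says that $4M(s)\le crs/2$. Proposition 4.3(i) then gives $crs\le1/\eta(r)+crs/2$, that is,

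$$r\eta(r)\le\frac4c\,2^{-i}.$$

On the other hand, $1/\eta(r)\ge1/\eta(2^i)\ge M(2^i)/2^i=ct_i/8$, and so

$$r\eta(r)\le\frac8c\,\frac r{t_i}.$$

The geometric mean of these two bounds yields

$$\sum_{j\ge1}2^j\eta(2^j)\le\frac8c\sum_{i\ge1}2^{-i/2}\sum_{j:\,2^j<t_i}\Big(\frac{2^j}{t_i}\Big)^{1/2}<\infty .$$

This contradicts Proposition 4.3(ii). ∎

Toeplitz sequences (Jacobs and Keane, [9] 1969) show that no stronger bound holds for all clocks.

**Proposition 4.5.** *For every positive sequence $\varepsilon_k\to0$, there is a clock satisfying (H2) and (H3), with $\kappa=2$, such that $\theta_k\ge\varepsilon_kk^{-1/3}$ for all large $k$.*

*Proof.* Let $1=q_0<q_1<\cdots$, where each term divides the next. Let $\xi$ be uniform on the compact group $\varprojlim\mathbb Z/q_j\mathbb Z$. Call the largest $j$ with $\xi\equiv0\pmod{q_j}$ the *level* of $\xi$, and let $U_n=0$ when $\xi+n$ has odd level.

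This clock is a factor of an ergodic rotation, and it has no two consecutive zeros. Suppose that $q_j$ divides $x$ and $q_{j+1}$ does not. Then adding $x$ takes level $j+1$ to level $j$, so $w(x)>0$. Thus (H2) and (H3) hold.

Whenever $q_j$ divides $x$, the points $\xi$ and $\xi+x$ have the same level unless one of them has level above $j$. Hence $w(x)\le1/q_{j+1}$ for such $x$.

Let $F$ interpolate $y^2$ linearly between the multiples of $q_j$. Then $F(y)\ge y^2$, and $\Delta F$ equals $2q_j$ at these multiples and zero elsewhere. Since $b=1$, the kernel $W$ is diagonal, and (3) gives $QF-F\le2q_j/q_{j+1}$. Therefore

$$E_dD_k^2\le d^2+2kq_j/q_{j+1}\qquad\text{whenever }q_j\text{ divides }d .$$

Apply (2) with the least positive multiple $d$ of $q_j$ such that $d^2\ge2kq_j/q_{j+1}$. This gives

$$1/\rho_k\le2d\le2q_j+\sqrt{8kq_j/q_{j+1}} .\tag{7}$$

Given $k$, choose $j$ with $q_j^3\le k<q_{j+1}^3$. By (7), $k^{1/3}\rho_k\ge1/5$ if $k\le q_{j+1}$, and $k^{1/3}\rho_k\ge1/(5\sqrt{q_j})$ otherwise.

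It remains to choose each $q_{j+1}$ so large that $\varepsilon_k\le1/(10\sqrt{q_j})$ for all $k>q_{j+1}$. Then $\rho_k\ge2\varepsilon_kk^{-1/3}$ for large $k$, and Proposition 3.1 completes the proof. ∎

Observe that (7) also gives $\rho_k\ge1/(5q_j)$ for all $k\le q_{j+1}$. Along a subsequence the decay can thus be arbitrarily slow, so the lower limit in Proposition 4.4 cannot be replaced by a limit.

One might expect every exponent between $1/3$ and $1/2$ to be the exact order of decay for some clock. In fact only $1/2$ occurs.

**Proposition 4.6.** *The following statements hold.*

(i) *If $\theta_k\asymp k^{-a}\ell(k)$ with $\ell$ slowly varying, then $a=1/2$.*

(ii) *If the clock is weakly mixing, then $\liminf_{k\to\infty} k^{1/2}(\log k)^{-c}\theta_k=0$ for every $c>1$.*

*Proof.* (i) Propositions 4.2 and 4.4 give $1/3\le a\le1/2$. Hence $\sum_{j<k}\rho_j\asymp k\rho_k$ by Karamata's theorem. Let $t(r)$ be an asymptotic inverse of $k^a/\ell(k)$. Apply the two implications in (5), with $k$ a small and a large multiple of $t(r)$ respectively. They show that $M(r)\asymp t(r)/r$, and this last function is regularly varying with index $1/a-1$.

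Suppose that $a<1/2$, so that the index exceeds $1$. Then there is an integer $K$ such that $M(Ks)\ge8KM(s)$ for all large $s$. Proposition 4.3(i) now gives $M(Ks)\le2K/\eta(Ks)$. Hence $\eta(r)=O(r^{-\beta})$ for some $\beta>1$, contrary to Proposition 4.3(ii).

(ii) If the claim fails, then after decreasing $c>1$ slightly we have $\rho_k\ge k^{-1/2}(\log k)^c$ for large $k$. Taking $k=\lfloor r^2(\log r)^{2c}/4\rfloor$ in (5) gives $M(r)\ge r(\log r)^{2c}/5$ for large $r$.

Since $\sum_{x<r}1/x\le1+\log r$, some $x<r$ satisfies $w(x)/x\le(1+\log r)/M(r)$. A multiple $y$ of this $x$ in $[r,2r)$ then has $w(y)\le(y/x)w(x)=O((\log r)^{1-2c})$. Taking $r=2^j$, we obtain $y_j\in[2^j,2^{j+1})$ with $\sum_jw(y_j)<\infty$.

Fix $J$. As $y_{j+1}<4y_j$, every $n\ge0$ can be written as

$$n=n_0+\sum_{j\ge J}a_jy_j,\qquad 0\le n_0<y_J,\quad a_j\in\{0,1,2,3\}.$$

Then $w(n-n_0)\le3\sum_{j\ge J}w(y_j)$. So for every $\varepsilon>0$ the set $\{x:w(x)<\varepsilon\}$ has bounded gaps. Under weak mixing, however, $w(x)\to\frac12E|A^{(1)}_0-A^{(2)}_0|>0$ outside a set of density zero. This is a contradiction. ∎

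## 5 Exact asymptotics

The exact rate is governed by $G(r)=\sum_{1\le x<r}g(x)$, which we first express through $M$. For $\kappa=2$, Proposition 2.2 already gives $G=M$. In general we need the truncated means

$$\mu_K=\lim_{r\to\infty}\frac1r\sum_{1\le x<r}\Big(\frac1{w(x)}\wedge K\Big),\qquad\mu=\lim_{K\to\infty}\mu_K\in(0,\infty].$$

To see that $\mu_K$ exists, write

$$w(x)=\tfrac12\sum_{i=1}^bE\big(\mathbf 1_{\{A_x\ge i\}}-\mathbf 1_{\{A_0\ge i\}}\big)^2 .$$

By Herglotz's theorem, $w$ is the Fourier transform of a finite signed measure on the circle. So is every polynomial in $w$, and such transforms have Cesàro limits. By uniform approximation, every continuous function of $w$ has one too.

**Proposition 5.1.** *If $\sigma_*=0$, then $G(r)/r\to\infty$ and $G(r)\sim M(r)$. If $\sigma_*>0$, then $\mu<\infty$ and*

$$\frac{G(r)}r=\frac1{\sigma_*^2}+\frac{M(r)}r-\mu+o(1).$$

*In both cases, $G(r)/r$ is slowly varying if and only if $M(r)/r$ is.*

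*Proof.* On the positive integers we have $gQ^j=g-g_j$. Therefore $gW_m(x)=m-\sum_{j<m}W_j(1,x)$. This lies in $[0,m]$, and it equals $m$ for $x>mb$. The array $g(y)W_m(y,x)/m$ has row sums $g(y)f_m(y)$ and vanishes for $|x-y|\ge mb$. Comparing row sums with column sums gives, for fixed $m$,

$$\sum_{1\le y<r}g(y)f_m(y)=r+O(1).\tag{8}$$

In particular, $gf_m$ is bounded by a constant $c_m$, and $\liminf G(r)/r\ge1/f_m^*$. The function $e=1/w-g$ is bounded by Proposition 2.2, so this settles the case $\sigma_*=0$.

Let $\sigma_*>0$, and let $\underline e$ and $\overline e$ be the lower and upper Cesàro limits of $e$. For $K>4M(b)$ put $\tilde g=(w^{-1}\wedge K)-e$. Then $0\le\tilde g\le g\wedge K$, and $\tilde g=g$ wherever $1/w\le K$. Hence

$$gf_m-c_m\mathbf 1_{\{1/w>K\}}\le f_m^*\,\tilde g\le gf_m+K(f_m^*-f_m).$$

The set $\{1/w>K\}$ has upper density at most $\mu_K/K$. Averaging and using (8), we find

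$$1-\frac{c_m\mu_K}K\le f_m^*(\mu_K-\overline e)\le f_m^*(\mu_K-\underline e)\le1+K(f_m^*-\bar f_m).$$

In the last inequality let $m\to\infty$, using Proposition 4.1, and then let $K\to\infty$. This gives $\mu-\underline e\le\sigma_*^{-2}$, so $\mu$ is finite. In the first inequality let $K\to\infty$ and then $m\to\infty$. This gives $\mu-\overline e\ge\sigma_*^{-2}$. Thus $e$ has Cesàro limit $\mu-\sigma_*^{-2}$, which is the stated formula.

For large $r$, the functions $G(r)/r$ and $M(r)/r$ are bounded away from zero, and their difference converges. Slow variation therefore passes from either one to the other. ∎

We use one result from the theory of Krein strings. For $z>0$, let $\varphi_z$ be the nonnegative nonincreasing solution of

$$\Delta\varphi_z(x)=z\,g(x)\varphi_z(x)\quad(x\ge1),\qquad\varphi_z(0)=1 .$$

Then $\chi(z)=1/(1-\varphi_z(1))$ is the characteristic function of the infinite string that carries mass $g(x)$ at each integer $x\ge1$. Kasahara's theorem ([10] 1975, Theorem 2), in the case of index $1/2$, states the following.

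> The function $\chi$ is regularly varying at $0$ with index $-1/2$ if and only if $G$ is regularly varying at infinity with index $1$. In that case $\chi(1/k)\sim r_k$, where $r_kG(r_k)\sim k$.

**Proposition 5.2.** *The sequence $\theta_k$ is regularly varying if and only if $M(r)/r$ is slowly varying. In that case*

$$\theta_k\sim\frac1{\sqrt\pi\,r_k},\qquad\text{where }r_kG(r_k)\sim k .$$

*If $\inf_{x\ge1}w(x)>0$, then $\sigma_*>0$ and $\theta_k\sim(\pi\sigma_*^2k)^{-1/2}$. If the clock is mixing, in particular if it is strong-mixing at any rate, then $\theta_k\sim(\pi\sigma^2k)^{-1/2}$.*

*Proof.* Put $h_z(d)=E_d(1+z)^{-T}$, so that

$$1-h_z(d)=z\sum_{k\ge0}(1+z)^{-k-1}P_d(T>k).\tag{9}$$

By Proposition 2.1, $h_z$ is convex and nonincreasing. For $d\ge1$ we have $Qh_z(d)=(1+z)h_z(d)$, which by (3) means that $zh_z=W\Delta h_z$.

Consider the nonnegative array $g(y)W(y,x)\Delta h_z(x)$. Its row sums are $zg(y)h_z(y)$. Its column sums are $\Delta h_z(x)$, because $gW=1$. It has total mass $1-h_z(1)$ and vanishes for $|x-y|\ge b$. Hence every bounded function $F$ with Lipschitz constant $c$ satisfies

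$$\Big|\sum_{x\ge1}F(x)\big(\Delta h_z(x)-zg(x)h_z(x)\big)\Big|\le bc\,\big(1-h_z(1)\big).\tag{10}$$

Take $F=\varphi_z$. It is convex, so we may take $c=1-\varphi_z(1)$. The sum becomes $\sum_{x\ge1}(\varphi_z\Delta h_z-h_z\Delta\varphi_z)$, which telescopes to $\varphi_z(1)-h_z(1)$. Dividing by $(1-\varphi_z(1))(1-h_z(1))$ gives

$$\Big|\frac1{1-h_z(1)}-\chi(z)\Big|\le b .$$

Since $T$ is finite, $h_z(1)\to1$ as $z\to0$. Therefore $1-h_z(1)\sim1/\chi(z)$.

The sequence $\rho_k$ is monotone. By (9) and Karamata's Tauberian theorem, it is regularly varying with index $-1/2$ exactly when $1-h_z(1)$ is regularly varying at $0$ with index $1/2$. In that case $1-h_{1/k}(1)\sim\sqrt\pi\,\rho_k$. No other index is possible, by Proposition 4.6(i). The first two assertions now follow from Kasahara's theorem and Propositions 3.1 and 5.1.

If $\inf w>0$, then $M(r)/r\to\mu<\infty$. Proposition 5.1 gives $\sigma_*>0$ and $G(r)\sim r/\sigma_*^2$, so $r_k\sim\sigma_*\sqrt k$. For a mixing clock, $w(x)$ has a positive limit and $\sigma_*=\sigma$. ∎

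**Example 5.1.** Let $X_n=\phi X_{n-1}\vee(1-\phi)Z_n$ be the ARMAX sequence, where $0<\phi<1$ and the $Z_n$ are independent standard Fréchet variables. It satisfies (H1) and has extremal index $1-\phi$.

The clock of Example 1.1(a) is finitely dependent, and $P(A_0=j)=p(1-p)^j$ for $1\le j<\kappa$. For the values $\kappa=3$ and $p=1-e^{-1/2}$ used in [5], we get $\sigma^2\approx0.5387$. Hence, for every $\phi$,

$$\sqrt k\,\theta_k\to(\pi\sigma^2)^{-1/2}\approx0.769 .$$

**Example 5.2.** Take the clock of Example 1.1(b), where $\alpha$ has bounded partial quotients. The points $x\alpha$, $0\le x<r$, are then separated modulo 1 by at least a constant times $1/r$. The number of them with $\|x\alpha\|\le t$ is $2rt+O(\log r)$, uniformly in $t\le1/2$ (Kuipers and Niederreiter, [12] 1974, Chapter 2).

By separation, the terms with $\|x\alpha\|\le(\log r)/r$ contribute $O(r\log\log r)$ to $M(r)$. By partial summation, the remaining terms contribute $(2+o(1))\,r\log r$. Thus $G(r)=M(r)\sim2r\log r$, and

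$$\theta_k\sim\sqrt{\frac{\log k}{\pi k}} .$$

This rate depends neither on $\alpha$ nor on the failure probability $q$.

## 6 Tail dependence

We finish with the lag-$d$ tail dependence coefficient

$$\lambda_k(d)=\lim_{u\to\infty}P\big(Y^{(k)}_{n+d}>u\mid Y^{(k)}_n>u\big)$$

and the holding time $L_k$, which for an independent input is the size of a cluster of high values. When $\theta_k$ is regularly varying, their limits on the scale $1/\theta_k$ depend on neither the input nor the clock.

**Proposition 6.1.** *Suppose that $M(r)/r$ is slowly varying. If $y>0$ and $\theta_kd_k\to y$, then*

$$\lambda_k(d_k)\to\operatorname{erfc}\Big(\frac{\sqrt\pi\,y}2\Big),\qquad P(\theta_kL_k>y)\to e^{-\pi y^2/4}.$$

*Proof.* Fix $t>0$ and let $H_k(s)=h_{t/k}(r_ks)$, with linear interpolation. These functions take values in $[0,1]$ and equal $1$ at $0$. Their Lipschitz constants $r_k(1-h_{t/k}(1))$ converge to $\sqrt t$. Let $H$ be a locally uniform limit along a subsequence.

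Take a smooth function $\zeta$ with compact support in $(0,\infty)$, and apply (10) to $F(x)=r_k\zeta(x/r_k)$. The right side tends to zero. Summation by parts gives $\sum F\Delta h_{t/k}\to\int\zeta''H$. Since $r_kG(r_ks)/k\to s$, we also have $(t/k)\sum Fgh_{t/k}\to t\int\zeta H$. Hence $H''=tH$, and boundedness forces $H(s)=e^{-s\sqrt t}$.

Now $d_k/r_k\to\sqrt\pi y$. Under $P_{d_k}$, the variable $T/k$ therefore converges in distribution to the law with Laplace transform $t\mapsto e^{-y\sqrt{\pi t}}$. Its distribution function is $s\mapsto\operatorname{erfc}(\sqrt\pi y/(2\sqrt s))$, which is continuous. In particular,

$$P_{d_k}(D_k=0)\to\operatorname{erfc}(\sqrt\pi y/2).\tag{11}$$

Conditioning on the clocks gives

$$\lambda_k(d)=P_d(D_k=0)+\sum_{x\ge1}P_d(D_k=x)\,P(x\in C).$$

For fixed $x$, choose $j$ with $P_x(T\le j)>0$. Then

$$P_{d_k}(D_k=x)\,P_x(T\le j)\le P_{d_k}(k<T\le k+j)\to0 .$$

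Since $P(x\in C)\to0$ as $x\to\infty$, the sum over $x$ tends to zero. The first limit now follows from (11).

Finally, by Proposition 2.1 and (11), the concave functions $y\mapsto E(\theta_kL_k\wedge y)$ converge to $\operatorname{erf}(\sqrt\pi y/2)$. Their right derivatives $P(\theta_kL_k>y)$ therefore converge to its derivative, which is $e^{-\pi y^2/4}$. ∎
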